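\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{times}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\E}{E}
\newcommand{\diff}{\mathrm d}
\newcommand{\A}{\mathcal A}

\begin{document}

\title{Inverse Binomial Sampling Is an Optimum Stopping Rule\\ for All Losses Convex in $(\hat p/p)^\alpha$\\ If and Only If $-1 \leq \alpha \leq 0$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequential estimation of a probability $p$ is considered, with a loss that depends on the estimate $\hat p$ through $\hat p/p$. For inverse binomial sampling with $r$ successes, the least possible limit superior of the risk as $p \rightarrow 0$ is known. This paper studies whether it can be reduced by another, possibly randomized, stopping rule whose mean sample size is asymptotically at most $r/p$. For each $r$, no reduction is possible if the loss is convex in $(\hat p/p)^\alpha$ for some $\alpha \in [-1,0]$, where $\alpha=0$ stands for the logarithm. An explicit non-randomized estimator is then minimax among all procedures with that mean sample size. For every other $\alpha$, a loss convex in $(\hat p/p)^\alpha$ is constructed for which a reduction is possible. For any measurable loss with limits at $0$ and $\infty$, the reduction is at most by a factor $r+1$. If the estimate $0$ is permitted, this factor is best possible, even among losses convex in $\hat p/p$.
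\end{abstract}

\section{Introduction}
\label{sec: intro}

In \emph{inverse binomial sampling} \citep{Haldane45}, Bernoulli trials with unknown success probability $p$ are observed up to the $r$-th success. The mean number of trials is $r/p$, and the relative accuracy of the resulting estimators remains under control however small $p$ is. The limits of this accuracy are well understood. \citet{Mendo10} obtain the largest confidence that can be guaranteed for a relative interval. \citet{Mendo12a} treats a general loss $L(\hat p/p)$ and determines, under regularity conditions, the minimum $\eta^*$ of the limit superior of the risk as $p \rightarrow 0$. In both works the estimator is arbitrary, but the stopping rule is fixed.

This leaves open how far $\eta^*$ can be improved if the same mean number of trials is spent in another way. Some answers exist for particular criteria. \citet{DeGroot59} shows that fixed-size and inverse sampling are the only plans for which unbiased estimation attains the information bound. \citet{Dagum00} and \citet{Huber17} give lower bounds, tight up to a constant factor, on the mean sample size needed for a prescribed relative error and confidence. Closest in method is the work of \citet{Kiefer57}, who proves by invariance that in certain sequential problems it is minimax to observe for a fixed length of time.

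For the present problem, an argument of that type only reduces arbitrary stopping rules to inverse binomial sampling with a \emph{random} number of successes. Whether a fixed number is best then depends on the convexity of $\eta^*$ as a function of $r$. Convexity cannot be taken for granted, because information may have increasing marginal value \citep{Radner84}. Nor can it usually be checked directly, because $\eta^*$ is defined by a minimization that seldom has a closed-form solution.

This paper settles the question for the classes of losses that are convex in a power $(\hat p/p)^\alpha$. For any given $r$, inverse binomial sampling is optimum throughout such a class if and only if $-1 \leq \alpha \leq 0$. Thus convexity in $\log(\hat p/p)$ or in $p/\hat p$ suffices, however asymmetric the loss may be, whereas ordinary convexity in $\hat p/p$ does not. In the latter case, if the estimate $0$ is permitted, another stopping rule can divide the risk by a factor arbitrarily close to $r+1$, and no larger factor is possible. The main step is a convexity inequality for gamma distributions with respect to the shape parameter.

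Section~\ref{sec: prel} introduces the model and the reduction to a random number of successes. Section~\ref{sec: res} states the main results, and Section~\ref{sec: disc} applies them to specific losses. All proofs are collected in Appendix~\ref{sec: proofs}.

\section{Preliminaries}
\label{sec: prel}

Let $\mathbb N=\{1,2,\ldots\}$, $\mathbb R^+=(0,\infty)$ and $y_+=\max\{y,0\}$. The digamma function is denoted as $\psi$, and its derivative as $\psi_1$. For $s>0$, $G_s$ is a random variable with density
\begin{equation}
\phi_s(\nu)=\frac{\nu^{s-1}\exp(-\nu)}{\Gamma(s)}, \quad \nu \in \mathbb R^+,
\end{equation}
distribution function $F_s$ and quantile function $q_s=F_s^{-1}$. Only the following is required of a loss function.

\begin{assumption}
\label{assum: L}
$L: \mathbb R^+ \rightarrow [0,\infty)$ is Borel measurable and has limits, possibly infinite, at $0$ and at $\infty$. They are denoted as $L(0)$ and $L(\infty)$.
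\end{assumption}

For $\alpha \neq 0$, a non-negative loss is called \emph{$\alpha$-convex} if $L(x)$ is a convex function of $x^\alpha$. It is called \emph{$0$-convex} if $L(x)$ is a convex function of $\log x$. All these losses satisfy Assumption~\ref{assum: L}, as do those covered by \citet[theorem~3]{Mendo12a}.

A \emph{procedure} consists of an almost surely finite stopping time $N \geq 0$ and an estimate $\hat p \in [0,\infty]$ based on the first $N$ trials. Both may use auxiliary randomness, independent of the trials and with a distribution free of $p$. The \emph{risk} is $\eta(p)=\E[L(\hat p/p)]$. The estimates $0$ and $\infty$ are included so that the minima below are attained.

For $k \in \mathbb N$ and $\Omega \in [0,\infty]$, let
\begin{equation}
\label{eq: eta k}
\bar\eta_k(\Omega)=\E[L(\Omega/G_k)], \qquad
\eta_k=\min_{\Omega \in [0,\infty]} \bar\eta_k(\Omega),
\end{equation}
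and let $\Omega_k$ be a minimizer. In addition, let $\eta_0=\min\{L(0),L(\infty)\}$. Under the hypotheses of \citet[theorem~3]{Mendo12a}, dominated convergence shows that the end-points do not lower the minimum for $k=r$, so that $\eta_r$ is the value $\eta^*$ of that paper.

The sequence $(\eta_k)$ is non-increasing. Indeed, $\eta_1 \leq \eta_0$ by definition; and $G_k$ is distributed as $BG_{k+1}$ for an independent beta variable $B$, which gives $\bar\eta_k(\Omega)=\E[\bar\eta_{k+1}(\Omega/B)] \geq \eta_{k+1}$.

The following device is due to \citet{Huber17}. Let $N$ be the number of trials up to the $k$-th success, and let $W$ be a sum of $N$ independent exponential variables with mean $1$. Then $pW$ is distributed as $G_k$. Consequently, the randomized estimator
\begin{equation}
\label{eq: Huber}
\hat p=\Omega_k/W
\end{equation}
has risk $\eta_k$ for every $p$. The value of $k$ can itself be drawn in advance, as is done with two consecutive values by \citet{Huber16}. This motivates defining, for $c>0$,
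\begin{equation}
\label{eq: rho}
\rho(c)=\min\left\{ \sum_{k=0}^\infty \pi_k\eta_k \;:\; \pi_k \geq 0,\ \sum_{k=0}^\infty \pi_k=1,\ \sum_{k=0}^\infty k\pi_k \leq c \right\},
\end{equation}
with the convention $0\cdot\infty=0$.

\begin{proposition}
\label{prop: red}
Under Assumption~\ref{assum: L}, the minima in \eqref{eq: eta k} and \eqref{eq: rho} are attained, and the following hold.
\begin{enumerate}
\item
Every procedure with $\limsup_{p \rightarrow 0} p\E[N] \leq c$ has $\limsup_{p \rightarrow 0}\eta(p) \geq \rho(c)$.
\item
Some procedure has $p\E[N] \leq c$ and $\eta(p)=\rho(c)$ for all $p \in (0,1)$.
\item
For inverse binomial sampling with parameter $r$, the minimum of $\limsup_{p \rightarrow 0}\eta(p)$ over all estimators is $\eta_r$.
\end{enumerate}
\end{proposition}

This reduction is in the spirit of \citet{Kiefer57}. Its proof adapts the averaging with respect to $\diff p/p$ used by \citet{Mendo12a}.

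Accordingly, inverse binomial sampling with parameter $r$ will be called \emph{optimum} for a given loss if $\rho(r)=\eta_r$. This property is governed by the inequalities
\begin{equation}
\label{eq: conv}
\eta_{k-1}+\eta_{k+1} \geq 2\eta_k.
\end{equation}
If \eqref{eq: conv} fails for $k=r$, choosing $r-1$ or $r+1$ with equal probabilities gives $\rho(r)<\eta_r$. If it holds for all $k \in \mathbb N$, then $\rho(r)=\eta_r$ for all $r$. To see this for $\eta_r$ finite, note that $\eta_k \geq \eta_r+(k-r)(\eta_{r+1}-\eta_r)$ for all $k \geq 0$, where the slope is non-positive. For $\eta_r$ infinite, note that any distribution allowed in \eqref{eq: rho} for $c=r$ gives positive mass to $\{0,\ldots,r\}$.

\section{Main results}
\label{sec: res}

The analysis of \eqref{eq: conv} rests on a property of gamma distributions that does not involve the loss function. Given $\beta>0$, let
\begin{equation}
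\label{eq: T}
T_s(u)=F_s(q_{s+\beta}(u)), \quad s>0,\ u \in (0,1),
\end{equation}
and $T_0(u)=1$. Thus $T_s(u)$ is the power of the most powerful test, at level $u$, of shape $s+\beta$ against shape $s$.

\begin{proposition}
\label{prop: gamma}
Given $k \in \mathbb N$ and $\beta>0$, the inequality
\begin{equation}
\label{eq: T conv}
T_{k-1}(u)+T_{k+1}(u) \geq 2T_k(u)
\end{equation}
holds for all $u \in (0,1)$ if and only if $\beta \leq 1$.
\end{proposition}

With $\beta=-\alpha$, this inequality controls all $\alpha$-convex losses simultaneously, and leads to the following characterization.

\begin{theorem}
\label{teo: range}
Given $r \in \mathbb N$ and $\alpha \in \mathbb R$, inverse binomial sampling with parameter $r$ is optimum for every $\alpha$-convex loss if and only if $-1 \leq \alpha \leq 0$.
\end{theorem}

For these losses the randomization in \eqref{eq: Huber} is unnecessary. Averaging that estimator on the scale on which the loss is convex gives
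\begin{equation}
\label{eq: est}
\hat p=
\begin{cases}
\Omega_r \left( \Gamma(N-\alpha)/\Gamma(N) \right)^{1/\alpha} & \text{if } \alpha \neq 0, \\
\Omega_r \exp(-\psi(N)) & \text{if } \alpha=0.
\end{cases}
\end{equation}
This equals $\Omega_r/N$ for $\alpha=-1$, and $\Omega_r/(N-1)$ for $\alpha=1$.

\begin{proposition}
\label{prop: RB}
Consider inverse binomial sampling with parameter $r$, and an $\alpha$-convex loss with $\alpha<r$. The estimator \eqref{eq: est} satisfies $\eta(p) \leq \eta_r$ for all $p \in (0,1)$.
\end{proposition}

The next corollary combines Theorem~\ref{teo: range} with Propositions~\ref{prop: red} and \ref{prop: RB}.

\begin{corollary}
\label{cor: minimax}
Let $r \in \mathbb N$, and let the loss be $\alpha$-convex for some $\alpha \in [-1,0]$. Among all procedures with $\limsup_{p \rightarrow 0} p\E[N] \leq r$, inverse binomial sampling with parameter $r$ and the estimator \eqref{eq: est} minimizes both $\limsup_{p \rightarrow 0}\eta(p)$ and $\sup_{p \in (0,1)}\eta(p)$. Both minima equal $\eta_r$.
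\end{corollary}

When inverse binomial sampling is not optimum, it is of interest to know how much can be gained by abandoning it.

\begin{theorem}
\label{teo: factor}
For any $r \in \mathbb N$ and any loss satisfying Assumption~\ref{assum: L},
\begin{equation}
\label{eq: factor}
\rho(r) \geq \frac{\eta_r}{r+1}.
\end{equation}
For each $\alpha \in (0,r+1)$, the $\alpha$-convex losses
\begin{equation}
\label{eq: example}
L(x)=(1-x^\alpha)_+ + M^{r+1/2}\left( (x/M)^\alpha-1 \right)_+, \quad M>1,
\end{equation}
satisfy $\eta_r \rightarrow 1$ and $\rho(r) \rightarrow 1/(r+1)$ as $M \rightarrow \infty$.
\end{theorem}

Hence the largest improvement factor over $\alpha$-convex losses jumps from $1$ to $r+1$ as $\alpha$ becomes positive. For $\alpha<r$ the losses \eqref{eq: example} meet all the hypotheses of \citet[theorem~3]{Mendo12a}, so the improvement occurs within the setting of that theorem.

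\section{Discussion and applications}
\label{sec: disc}

The procedure behind Theorem~\ref{teo: factor} is simple. With probability $r/(r+1)$ it waits for $r+1$ successes, and otherwise it takes no observations and reports $0$. Its advantage is due to the fact that under \eqref{eq: example} underestimation has a bounded cost, while $r$ successes are too few to protect against gross overestimation.

The estimate $0$ is not essential for a substantial improvement. If $0<\alpha<r-1$, then $\bar\eta_{r-1}(\Omega) \rightarrow 1$ as $\Omega \rightarrow 0$. Choosing between $r-1$ and $r+1$ successes with equal probabilities therefore gives, for large $M$, a risk close to $\eta_r/2$ with positive, finite estimates.

Theorem~\ref{teo: range} concerns whole classes of losses. An individual loss that is not $\alpha$-convex for any $\alpha \in [-1,0]$ may still have $\rho(r)=\eta_r$. Examples inside and outside these classes follow.

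\subsection{Logarithmic error}

Corollary~\ref{cor: minimax} applies to every convex function of $\log\hat p-\log p$, such as $|\log x|^t$ with $t \geq 1$, with arbitrary weights on the two signs of the error. For $L(x)=(\log x)^2$ it is seen that $\eta_r=\psi_1(r)$, and \eqref{eq: est} becomes $\log\hat p=\psi(r)-\psi(N)$. For $r=1$ this is the log-likelihood estimator studied by \citet{Opheusden20}. Thus no procedure with mean sample size at most $1/p$, biased or not, can guarantee a mean square error smaller than $\pi^2/6$ for $\log p$.

\subsection{Reciprocal error and inverse-linear loss}

The case $\alpha=-1$ covers all convex functions of the relative error in $1/p$, the mean time between successes. It also covers the inverse-linear loss
\begin{equation}
L(x)=A_1(x-1)_+ + A_2(1/x-1)_+, \quad A_1,A_2>0,
\end{equation}
for which \citet{Mendo12b} gives estimators that are approximately minimax within inverse binomial sampling when $A_1/A_2$ is near $1$. By Corollary~\ref{cor: minimax}, $\Omega_r/N$ is exactly minimax for all $A_1$, $A_2$, and among all procedures with mean sample size at most $r/p$.

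\subsection{Mean square error and mean absolute error}

The losses $(x-1)^2$ and $|x-1|$ are $1$-convex, but not $\alpha$-convex for any $\alpha \leq 0$. They therefore require a separate analysis.

\begin{proposition}
\label{prop: MSE MAE}
For each of the losses $(x-1)^2$ and $|x-1|$, inverse binomial sampling with parameter $r$ is optimum if and only if $r \geq 3$.
\end{proposition}

The improvements for $r \leq 2$ use the estimate $0$. For $r \geq 3$, Proposition~\ref{prop: RB} now shows that $\Omega_r/(N-1)$ is minimax among all procedures with mean sample size at most $r/p$. Here $\Omega_r=r-2$ for square error, and $\Omega_r$ is the median of $G_{r-1}$ for absolute error. In the latter case the bound $\eta(p) \leq \eta_r$ was conjectured by \citet{Mendo12a}; it needs only Huber's device and Jensen's inequality.

\appendix

\section{Proofs}
\label{sec: proofs}

\begin{proof}[Proof of Proposition~\ref{prop: red}]
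For integer $j \geq 2$, let $L_j=\min\{L,j\}$, let $\eta_{0,j}$ be the infimum of $L_j$ outside $[1/j,j]$, and let
\[
\eta_{k,j}=\min_{\Omega \in [0,\infty]} \int_{1/j}^j \phi_k(\nu)L_j(\Omega/\nu)\,\diff\nu, \quad k \in \mathbb N.
\]
This integral is continuous in $\Omega \in [0,\infty]$. Namely, in logarithmic variables it is the convolution of an integrable function and a bounded one, and dominated convergence applies at the end-points. It increases to $\bar\eta_k(\Omega)$ as $j \rightarrow \infty$. By compactness of $[0,\infty]$, the minimum in \eqref{eq: eta k} is attained and $\eta_{k,j}$ increases to $\eta_k$. Likewise, $\eta_{0,j}$ increases to $\eta_0$.

The distributions allowed in \eqref{eq: rho} have bounded means, and so form a compact set under pointwise convergence. By Fatou's lemma, that minimum is also attained. To obtain part~2, draw $k$ from a minimizing distribution. If $k \geq 1$, wait for $k$ successes and use \eqref{eq: Huber}. If $k=0$, report $0$ or $\infty$, whichever has the smaller loss.

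Consider now a procedure as in part~1, and let $S$ be the number of observed successes. Summing over the possible outcome sequences gives finite measures $\Lambda_{k,n}$ on $[0,\infty]$, independent of $p$, such that
\begin{equation}
\label{eq: lik}
\Pr[S=k,\ N=n,\ \hat p \in \diff y]=p^k(1-p)^{n-k}\Lambda_{k,n}(\diff y).
\end{equation}
Let $p$ be random, with density $1/(p\log(1/\delta))$ on $(\delta^2,\delta)$, and let $\Pr_\delta$, $\E_\delta$ refer to the resulting joint distribution. Wald's identity gives $\limsup_{\delta \rightarrow 0}\E_\delta[S] \leq c$. Hence, along some sequence $\delta \rightarrow 0$, the probabilities $\Pr_\delta[S=k]$ converge to a distribution $(\pi_k)$ allowed in \eqref{eq: rho}. It will be shown that, along this sequence,
\begin{equation}
\label{eq: each k}
\liminf \E_\delta[L(\hat p/p);\, S=k] \geq \pi_k\eta_{k,j} \quad \text{for all } k \geq 0,\ j \geq 2.
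\end{equation}

For $k=0$, note that $\sum_n\Lambda_{0,n}$ has mass at most $1$, since it describes the output when all trials fail. For each $y$, the set of $p$ with $y/p \in [1/j,j]$ has prior probability at most $2\log j/\log(1/\delta)$. Therefore $\Pr_\delta[S=0,\ \hat p/p \in [1/j,j]] \rightarrow 0$, which yields \eqref{eq: each k}.

For $k \geq 1$, let $I=[j/\delta,\,1/(j\delta^2)]$. For small $p$, the union bound and Markov's inequality give
\[
\Pr[S \geq 1,\ N \notin I] \leq \frac{jp}{\delta}+\frac{(c+1)j\delta^2}{p}.
\]
The prior mean of the right-hand side is at most $(c+2)j/\log(1/\delta)$, which tends to $0$. For $n \in I$ and any $y$, the substitution $\nu=np$ gives
\begin{align*}
\int_{\delta^2}^\delta p^{k-1}(1-p)^{n-k}L(y/p)\,\diff p
& \geq n^{-k}\int_{1/j}^j \nu^{k-1}(1-\nu/n)^{n-k}L_j(ny/\nu)\,\diff\nu \\
& \geq (1-o(1))\,n^{-k}(k-1)!\,\eta_{k,j} \\
& = (1-o(1))\,\eta_{k,j}\int_0^1 p^{k-1}(1-p)^{n-k}\,\diff p,
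\end{align*}
where the $o(1)$ terms are uniform in $n \in I$ and $y$ as $\delta \rightarrow 0$. Restricting the last integral to $(\delta^2,\delta)$, integrating with respect to $\Lambda_{k,n}$ and summing over $n \in I$ establishes \eqref{eq: each k}.

Summing \eqref{eq: each k} over $k$ and letting $j \rightarrow \infty$ gives $\limsup_{p \rightarrow 0}\eta(p) \geq \sum_k\pi_k\eta_k \geq \rho(c)$. For inverse binomial sampling with parameter $r$ it holds that $\pi_r=1$, so the bound is $\eta_r$, and it is attained by \eqref{eq: Huber}. This proves parts~1 and~3.
\end{proof}

The following notation is needed for Proposition~\ref{prop: gamma}. For $\sigma>0$ and $u \in (0,1)$, let
\begin{equation}
\nu=q_\sigma(u), \qquad z=\log\nu, \qquad K=K_\sigma(u)=\nu\phi_\sigma(\nu).
\end{equation}
These are smooth functions of $(\sigma,u)$, and $\partial z/\partial u=1/K$. A \emph{dot} denotes differentiation with respect to $\sigma$ with $u$ fixed. A \emph{prime} denotes differentiation with respect to $z$ with $\sigma$ fixed, that is, the operator $\nu\,\partial/\partial\nu=K\,\partial/\partial u$. Let
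\begin{equation}
w=\dot z, \qquad v=\ddot z, \qquad \kappa=\dot K/K.
\end{equation}
Differentiating $\partial z/\partial u=1/K$ once and twice with respect to $\sigma$ gives
\begin{equation}
\label{eq: w' v'}
w'=-\kappa, \qquad v'=2\kappa^2-\ddot K/K.
\end{equation}
Doing the same with $\log K=\sigma z-\exp(z)-\log\Gamma(\sigma)$, and using \eqref{eq: w' v'},
\begin{align}
\label{eq: kappa}
\kappa & =z-\psi(\sigma)+(\sigma-\nu)w, \\
\label{eq: v ode}
v'+(\sigma-\nu)v & =\psi_1(\sigma)-2w+\nu w^2+\kappa^2.
\end{align}
If $s=\sigma-\beta>0$ with $\beta \geq 0$ fixed, the chain rule applied to $T=F_s(q_\sigma(u))$ gives
\begin{equation}
\label{eq: T ddot}
\ddot T=\frac{\partial^2F_s}{\partial s^2}(\nu)+\nu\phi_s(\nu)\left[ 2(z-\psi(s))w+(s-\nu)w^2+v \right].
\end{equation}

The inequalities $0<\kappa<w$ in the next lemma express the monotonicity of ratios and differences of gamma quantiles, which goes back to \citet{Saunders78}.

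\begin{lemma}
\label{lemma: w}
For any $\sigma>0$, it holds that $0<\kappa<w$ and $-\kappa<\kappa'<0$. In addition, $w$ and $v$ are $O(z^2)$ as $\nu \rightarrow 0$, and tend to $0$ as $\nu \rightarrow \infty$.
\end{lemma}

\begin{proof}
Differentiating $F_\sigma(q_\sigma(u))=u$ gives $Kw=-(\partial F_\sigma/\partial\sigma)(\nu)$. The Laplace transform of $F_\sigma$ is $(1+\lambda)^{-\sigma}/\lambda$, and that of the exponential integral
\[
E_1(y)=\exp(-y)\int_0^\infty \frac{\exp(-t)}{t+y}\,\diff t
\]
is $\log(1+\lambda)/\lambda$. Therefore $Kw=\int_0^\nu \phi_\sigma(y)E_1(\nu-y)\,\diff y$. Substituting $y=\nu\xi$ gives the first of the expressions
\[
w=\int_0^1\!\int_0^\infty \frac{\xi^{\sigma-1}\exp(-t)}{t+\nu(1-\xi)}\,\diff t\,\diff\xi, \qquad
\kappa=\int_0^1\!\int_0^\infty \frac{t\,\xi^{\sigma-1}\exp(-t)}{t+\nu(1-\xi)}\,\diff t\,\diff\xi.
\]
The second is obtained from $\kappa=-\nu\,\partial w/\partial\nu$ by substituting $t=\nu\tau$, differentiating, and undoing the substitution. These expressions show that $w$ and $\kappa$ have negative derivatives with respect to $\nu$, whereas $\nu w$ and $\nu\kappa$ have positive derivatives. These are the four stated inequalities.

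For $i=1,2$, the function $\partial^i\phi_\sigma(y)/\partial\sigma^i$ equals $\phi_\sigma(y)$ times a polynomial of degree $i$ in $\log y$, and its integral over $\mathbb R^+$ is zero. Integrating over $(0,\nu)$ or over $(\nu,\infty)$, it follows that $(\partial^iF_\sigma/\partial\sigma^i)(\nu)/K$ is $O(|z|^i)$ as $\nu \rightarrow 0$ and $O(z^i/\nu)$ as $\nu \rightarrow \infty$. The case $i=1$ gives the claims for $w$. Those for $v$ follow from \eqref{eq: T ddot} with $\beta=0$, for which $\ddot T=0$.
\end{proof}

\begin{lemma}
\label{lemma: K}
For each $u \in (0,1)$, $K_\sigma(u)$ is a concave function of $\sigma \in \mathbb R^+$.
\end{lemma}

\begin{proof}
As a function of $u$, $K_\sigma$ tends to $0$ at both end-points and satisfies
\[
\partial_uK_\sigma=\sigma-q_\sigma, \qquad -\partial_u^2K_\sigma=q_\sigma/K_\sigma>0.
\]
The logarithmic derivatives of $K_\sigma$ and $q_\sigma/K_\sigma$ with respect to $\sigma$ are $\kappa$ and $w-\kappa$. By Lemma~\ref{lemma: w}, both functions increase with $\sigma$. Given $\sigma_1<\sigma_2$, let $\sigma$ be their midpoint and $H=(K_{\sigma_1}+K_{\sigma_2})/2$. For similarly ordered pairs, the product of the averages does not exceed the average of the products. Thus
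\begin{equation}
\label{eq: sub}
-H\,\partial_u^2H \leq \frac{q_{\sigma_1}+q_{\sigma_2}}{2}=\sigma-\partial_uH.
\end{equation}
Suppose that $H-K_\sigma$ has a positive maximum. At that point $H>K_\sigma$, $\partial_uH=\partial_uK_\sigma$ and $-\partial_u^2H \geq -\partial_u^2K_\sigma>0$. Therefore $-H\,\partial_u^2H>-K_\sigma\,\partial_u^2K_\sigma=\sigma-\partial_uH$, which contradicts \eqref{eq: sub}. Hence $H \leq K_\sigma$.
\end{proof}

For $\beta>0$, let $C(s)=\Gamma(s+\beta)/\Gamma(s)$, with $C(0)=0$. Let
\begin{equation}
a=\frac{\dot C}{C}, \qquad b=-\frac{\ddot C}{\beta C},
\end{equation}
where the derivatives are with respect to $s$, or equivalently with respect to $\sigma=s+\beta$.

\begin{lemma}
\label{lemma: ab}
For $0<\beta<1$ and $s \geq 1$, it holds that $a \leq 2\beta/\sigma$ and $b \geq (1-\beta)/\sigma^2$.
\end{lemma}

\begin{proof}
The series for the digamma function gives $a(s)=d+a(s+1)$, where $d=1/s-1/\sigma=\beta/(s\sigma)$ and
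\[
a(s+1)=\sum_{i=1}^\infty \frac{\beta}{(s+i)(\sigma+i)} \leq \sum_{i=1}^\infty \frac{\beta}{(\sigma+i-1)(\sigma+i)}=\frac{\beta}{\sigma}.
\]
This yields the first bound. Since $\beta b=-\dot a-a^2$ and $-\dot d-d^2=2d/\sigma$,
\[
b(s)-b(s+1)=\frac{2d}{\beta}\left( \frac1\sigma-a(s+1) \right) \geq \frac{2(1-\beta)}{\sigma^3}.
\]
As $b(s) \rightarrow 0$ for $s \rightarrow \infty$, it follows that $b(s) \geq 2(1-\beta)\sum_{i \geq 0}(\sigma+i)^{-3} \geq (1-\beta)/\sigma^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop: gamma}]
From \eqref{eq: T}, $\partial T_s/\partial u=C(s)\,q_{s+\beta}(u)^{-\beta}$. Thus, for $s \geq 0$,
\begin{equation}
\label{eq: 1-T}
1-T_s(u)=C(s)\int_u^1 q_{s+\beta}(t)^{-\beta}\,\diff t.
\end{equation}

Suppose that $\beta>1$. Every gamma quantile $q_\sigma(u)$ is asymptotic to $-\log(1-u)$ as $u \rightarrow 1$. Therefore \eqref{eq: 1-T} implies that
\[
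\lim_{u \rightarrow 1}\frac{2T_k-T_{k-1}-T_{k+1}}{1-T_k}
=\frac{C(k-1)+C(k+1)}{C(k)}-2
=\frac{\beta}{k}-\frac{\beta}{k-1+\beta}>0,
\]
and \eqref{eq: T conv} fails for $u$ near $1$.

Suppose now that $\beta \leq 1$. Since $C(2)=(1+\beta)C(1)$ and $q_{2+\beta} \geq q_{1+\beta}$, \eqref{eq: 1-T} gives $1-T_2 \leq 2(1-T_1)$. This is \eqref{eq: T conv} for $k=1$. For $k \geq 2$, by continuity in $\beta$ it suffices to consider $\beta<1$, and to prove that $\ddot T \geq 0$ for $s \geq 1$.

Let such $\beta$ and $s$ be fixed, with $\sigma=s+\beta$. Differentiating $\partial T/\partial u=C\exp(-\beta z)$ twice gives
\begin{equation}
\label{eq: D}
\frac{\partial\ddot T}{\partial u}=\beta C\exp(-\beta z)\,D, \qquad D=\beta w^2-2aw-v-b.
\end{equation}
By \eqref{eq: T ddot} and Lemma~\ref{lemma: w}, $\ddot T$ tends to $0$ at both ends of $(0,1)$. It is thus enough to show that once $D$, as a function of $z$, is negative, it remains negative; for then $\ddot T$ is first non-decreasing and afterwards decreasing in $u$. By Lemmas~\ref{lemma: w} and \ref{lemma: ab}, $D \rightarrow -b<0$ as $z \rightarrow \infty$. Consequently, it suffices to show that $D$ has no local maximum at which $D \geq 0$.

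Define the linear operator
\[
\A h=(h'+(\sigma-\nu)h)'=h''+(\sigma-\nu)h'-\nu h.
\]
From \eqref{eq: w' v'}--\eqref{eq: v ode},
\begin{align*}
\A 1 & =-\nu, & \A(w^2) & =-2w+\nu w^2+2\kappa^2, \\
\A w & =-1, & \A v & =2\kappa+\nu w^2-2\nu w\kappa+2\kappa\kappa'.
\end{align*}
These identities and \eqref{eq: w' v'} give
\begin{align}
\label{eq: D'}
D' & =2\kappa(a-\beta w-\kappa)+\ddot K/K, \\
\label{eq: AD}
\A D & =2(a-\beta w-\kappa)+2\beta\kappa^2-2\kappa\kappa'+\nu\left[ b-(1-\beta)w^2+2w\kappa \right].
\end{align}

Consider a point at which $D'=0$. Since $\ddot K \leq 0$ by Lemma~\ref{lemma: K}, \eqref{eq: D'} implies that
\begin{equation}
\label{eq: crit}
a-\beta w-\kappa \geq 0.
\end{equation}
Next it is shown that, at this point,
\begin{equation}
\label{eq: w-kappa}
0<w-\kappa \leq 1/\sigma.
\end{equation}
The first inequality is in Lemma~\ref{lemma: w}. For the second, two cases are distinguished.

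If $\nu \geq \sigma$, differentiating \eqref{eq: kappa} gives $\kappa'=1-\nu w-(\sigma-\nu)\kappa$. As $\kappa'>-\kappa$ and $\sigma>1$, it follows that $\nu(w-\kappa)<1-(\sigma-1)\kappa<1$, which yields \eqref{eq: w-kappa}.

If $\nu<\sigma$, then $\kappa$ exceeds its value at $\nu=\sigma$. By \eqref{eq: kappa} that value is $\log\sigma-\psi(\sigma)$, which is greater than $1/(2\sigma)$ by Binet's formula. On the other hand, \eqref{eq: crit} and Lemma~\ref{lemma: ab} give $w+\kappa \leq w+\kappa/\beta \leq a/\beta \leq 2/\sigma$. Subtracting $2\kappa$ yields \eqref{eq: w-kappa}.

From \eqref{eq: w-kappa} and Lemma~\ref{lemma: ab},
\[
(1-\beta)w^2-2w\kappa \leq (1-\beta)(w-\kappa)^2 \leq \frac{1-\beta}{\sigma^2} \leq b.
\]
Hence the last term in \eqref{eq: AD} is non-negative. So is the first, by \eqref{eq: crit}, and the other two are positive by Lemma~\ref{lemma: w}. Thus $D''-\nu D=\A D>0$ wherever $D'=0$. At a local maximum with $D \geq 0$ this would give $D''>0$, which is impossible. The proof is complete.
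\end{proof}

The next lemma is the usual criterion for convex order.

\begin{lemma}
\label{lemma: cx}
Let $X$, $Y$ be integrable random variables with equal means, such that $\E[(X-t)_+] \leq \E[(Y-t)_+]$ for all $t \in \mathbb R$. Then $\E[\ell(X)] \leq \E[\ell(Y)]$ for every non-negative convex function $\ell$ on $\mathbb R$. If $X,Y \geq 0$, it suffices to consider $t>0$, and $\ell$ may be a non-negative convex function on $\mathbb R^+$, extended to $0$ by its limit.
\end{lemma}

\begin{proof}
The function $\ell$ is the increasing limit of non-negative functions, each of which is the maximum of finitely many affine functions. Each of these is an affine function plus a non-negative combination of functions $(y-t)_+$. The result follows by monotone convergence.
\end{proof}

\begin{lemma}
\label{lemma: example}
For $r \in \mathbb N$ and $0<\alpha<r+1$, the loss \eqref{eq: example} has $\eta_0=1$. As $M \rightarrow \infty$, $\eta_r \rightarrow 1$ and $\eta_{r+1} \rightarrow 0$.
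\end{lemma}

\begin{proof}
Clearly $\eta_r \leq \eta_0=L(0)=1$. Given $\epsilon>0$, keep only the first term of \eqref{eq: example} for $\Omega \leq \epsilon$, and only the second for $\Omega>\epsilon$. This gives
\[
\eta_r \geq \min\left\{ \E[(1-(\epsilon/G_r)^\alpha)_+],\ (2^\alpha-1)M^{r+1/2}F_r(\epsilon/(2M)) \right\}.
\]
The second quantity tends to $\infty$ with $M$. The first is independent of $M$ and tends to $1$ as $\epsilon \rightarrow 0$. Hence $\eta_r \rightarrow 1$. Using $\phi_{r+1}(\nu) \leq \nu^r$,
\begin{align*}
\bar\eta_{r+1}(\Omega) & \leq 1-F_{r+1}(\Omega)+M^{r+1/2}\int_0^{\Omega/M}\left( \frac{\Omega}{M\nu} \right)^\alpha\nu^r\,\diff\nu \\
& =1-F_{r+1}(\Omega)+\frac{\Omega^{r+1}}{(r+1-\alpha)\sqrt M},
\end{align*}
and this tends to $0$ for $\Omega=\log M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo: range}]
For $\alpha<0$, let $\beta=-\alpha$, write $L(x)=\ell(x^{-\beta})$ with $\ell$ convex, and let $Y_k=G_k^\beta/C(k)$ for $k \in \mathbb N$. Then $\E[Y_k]=1$, and $\bar\eta_k(\Omega)=\E[\ell(mY_k)]$ with $m=C(k)\Omega^{-\beta}$. The event $G_k>q_{k+\beta}(u)$ has probability $1-T_k(u)$, and the integral of $Y_k$ over it is $1-u$. Therefore, for $0 \leq m<\infty$ and $t>0$,
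\begin{equation}
\label{eq: hinge}
\E[(mY_k-t)_+]=\sup_{u \in (0,1)}\left\{ m(1-u)-t(1-T_k(u)) \right\}.
\end{equation}
This also holds for $k=0$, $m=0$, with $mY_0$ understood as $0$. Four ranges of $\alpha$ are now considered.

\emph{Case $-1 \leq \alpha<0$.} It suffices to prove \eqref{eq: conv} for all $k \in \mathbb N$. If $\ell(\infty)$ is finite, $\ell$ is non-increasing and every $\eta_k$ equals $\ell(\infty)$. Otherwise $\eta_0=\ell(0)$, and there are finite $m_-,m_+ \geq 0$ with $\eta_{k\pm1}=\E[\ell(m_\pm Y_{k\pm1})]$, where $m_-=0$ if $k=1$. Let $Y$ equal $m_-Y_{k-1}$ or $m_+Y_{k+1}$ according to an independent fair coin, and let $X=(m_-+m_+)Y_k/2$. These variables have equal means. By \eqref{eq: hinge} and Proposition~\ref{prop: gamma}, $\E[(X-t)_+] \leq \E[(Y-t)_+]$ for all $t>0$. Lemma~\ref{lemma: cx} then gives
\[
\eta_k \leq \E[\ell(X)] \leq \E[\ell(Y)]=\frac{\eta_{k-1}+\eta_{k+1}}{2}.
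\]

\emph{Case $\alpha=0$.} Write $L(x)=\ell(-\log x)$ with $\ell$ convex on $\mathbb R$. If $\eta_0$ is finite, $\ell$ is monotone and every $\eta_k$ equals $\inf\ell$. Otherwise \eqref{eq: conv} is trivial for $k=1$, and all $\Omega_k$ can be taken in $\mathbb R^+$. For $k \geq 2$ and $U$ uniform on $(0,1)$, let
\[
Y=\frac12\log\frac{q_{k-1}(U)}{\Omega_{k-1}}+\frac12\log\frac{q_{k+1}(U)}{\Omega_{k+1}}, \qquad X=\log\frac{q_k(U)}{\Omega},
\]
with $\Omega$ chosen so that $\E[X]=\E[Y]$. By Lemma~\ref{lemma: K}, $\partial_u\log q_\sigma=1/K_\sigma$ is convex in $\sigma$. Thus $Y-X$ is a non-decreasing function of $U$ with mean zero. Its integral over an event $U>u$, and in particular over $X>t$, is therefore non-negative. This gives $\E[(X-t)_+] \leq \E[(Y-t)_+]$ for all $t$. From Lemma~\ref{lemma: cx} and the convexity of $\ell$, it follows that $\eta_k \leq \E[\ell(Y)] \leq (\eta_{k-1}+\eta_{k+1})/2$.

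\emph{Case $\alpha<-1$.} By Proposition~\ref{prop: gamma}, there is $u$ for which \eqref{eq: T conv} fails with $k=r$. Take the non-negative convex function
\[
\ell(y)=(y-1)_+-(1-u)(y-1).
\]
For $k \in \mathbb N$, \eqref{eq: hinge} gives $\E[\ell(mY_k)] \geq T_k(u)-u$, with equality for $m=C(k)\,q_{k+\beta}(u)^{-\beta}$. In addition, $\eta_0=1-u$. Hence $\eta_k=T_k(u)-u$ for all $k \geq 0$, and \eqref{eq: conv} fails for $k=r$.

\emph{Case $\alpha>0$.} Take an integer $R \geq r$ with $R+1>\alpha$, and use \eqref{eq: example} with $R$ in place of $r$. By Lemma~\ref{lemma: example}, $\eta_r \geq \eta_R \rightarrow 1$ as $M \rightarrow \infty$. Giving probability $r/(R+1)$ to $k=R+1$ and the rest to $k=0$ shows that $\rho(r) \leq 1-r/(R+1)+o(1)$. Thus $\rho(r)<\eta_r$ for large $M$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop: RB}]
If $\Omega_r$ is $0$ or $\infty$, the estimator is constant and the result is clear. Otherwise, let $\tilde p=\Omega_r/W$ be the estimator \eqref{eq: Huber}. Given $N$, the variable $W$ has density $\phi_N$, with $N \geq r>\alpha$. Hence \eqref{eq: est} satisfies $\hat p^\alpha=\E[\tilde p^\alpha \mid N]$ for $\alpha \neq 0$, and $\log\hat p=\E[\log\tilde p \mid N]$ for $\alpha=0$. By Jensen's inequality, $\E[L(\hat p/p)] \leq \E[L(\tilde p/p)]=\eta_r$.
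\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo: factor}]
By Markov's inequality, a distribution on the non-negative integers with mean at most $r$ gives mass at least $1/(r+1)$ to $\{0,\ldots,r\}$. On this set $\eta_k \geq \eta_r$, which proves \eqref{eq: factor}. On the other hand, $\rho(r) \leq (\eta_0+r\eta_{r+1})/(r+1)$. The stated limits follow from these two bounds and Lemma~\ref{lemma: example}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop: MSE MAE}]
For both losses $\eta_0=\eta_1=1$, because $\bar\eta_1(\Omega)$ is infinite for $\Omega>0$. It will be shown that \eqref{eq: conv} holds for $k \geq 4$, and that
\begin{equation}
\label{eq: chord}
\eta_2>\frac{1+2\eta_3}{3}, \qquad \eta_4-\eta_3 \geq \frac{\eta_3-1}{3}.
\end{equation}
The first inequality implies that $\eta_1$ and $\eta_2$ lie strictly above the chord joining $(0,1)$ and $(3,\eta_3)$, so that $\rho(r)<\eta_r$ for $r=1,2$. Replacing these two terms by the values on the chord gives, by the second inequality, a convex non-increasing minorant of $(\eta_k)$. The argument following \eqref{eq: conv} then yields $\rho(r)=\eta_r$ for $r \geq 3$.

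For square error, $\bar\eta_2(\Omega)$ is infinite for $\Omega>0$, so $\eta_2=1$. For $k \geq 3$,
\[
\bar\eta_k(\Omega)=\frac{\Omega^2}{(k-1)(k-2)}-\frac{2\Omega}{k-1}+1,
\]
which gives $\eta_k=1/(k-1)$. The required inequalities are immediate.

For absolute error, let $\mu_k=q_k(1/2)$. The derivative of $\bar\eta_{k+1}(\Omega)$ is $(2F_k(\Omega)-1)/k$, so that $\Omega_{k+1}=\mu_k$ and \citep{Mendo12b}
\[
\eta_{k+1}=\frac{2\mu_k^k\exp(-\mu_k)}{k!}, \quad k \in \mathbb N.
\]
The median satisfies
\begin{equation}
\label{eq: median}
k-1/3<\mu_k<k\exp(-1/(3k));
\end{equation}
see \citet{Chen86} for the lower bound and \citet[proposition~2.1]{Berg08} for the upper bound. Write $\log(\eta_{k+1}/2)=h_k-e_k$, where $h_k=k\log k-k-\log k!$, $e_k=kJ(\mu_k/k)$ and $J(y)=y-1-\log y$. The function $J$ decreases on $(0,1)$, and for $t \in (0,1)$ it satisfies $J(1-t) \leq t^2/(2(1-t))$ and $J(\exp(-t)) \geq t^2/2-t^3/6$. Thus \eqref{eq: median} gives
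\[
\frac1k-\frac{1}{9k^2} \leq 18e_k \leq \frac{1}{k-1/3}.
\]
For $k \geq 2$ it follows that
\[
18(e_{k-1}+e_{k+1}-2e_k) \leq \frac{2k/3+16/9}{k(k-4/3)(k+2/3)}+\frac{2}{9k^2} \leq \frac{7}{2k^2}+\frac{2}{9k^2}<\frac{4}{k^2},
\]
whereas
\begin{align*}
h_{k-1}+h_{k+1}-2h_k & =\int_{k-1}^k\left( \log\frac{t+1}{t}-\frac{1}{t+1} \right)\diff t \\
& \geq \int_{k-1}^k\frac{\diff t}{2(t+1)^2}=\frac{1}{2k(k+1)} \geq \frac{1}{3k^2}.
\end{align*}
Since $1/3>4/18$, the sequence $\eta_2,\eta_3,\ldots$ is log-convex, and hence convex. Finally, $\eta_2=\log2$, and \eqref{eq: median} gives $0.52<\eta_3<0.53$. By log-convexity, $\eta_4 \geq \eta_3^2/\eta_2>0.39$. These values satisfy \eqref{eq: chord}.
\end{proof}

\end{document}
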